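# A Short Proof of the Latency Bounds for Staircase Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Master uses a Staircase code to spread a private linear computation over $n$ workers. The workers have independent, identically distributed shifted exponential service times, and each moves through its task at constant speed. In this model, Bitar, Parag and El Rouayheb bounded the Master's mean waiting time from above and below, using Rényi's representation of exponential order statistics. We give a shorter, self-contained proof of both bounds for all parameters. The lower bound comes from finding disjoint boxes, in the coordinates of the unsorted service times, on which the Master is still waiting. The probability of a box is a product of one-worker probabilities, so neither spacings nor laws of order statistics are needed. Separately, we apply a known decomposition from multiple testing to write the mean in the same model as a finite sum, for any number of stragglers.

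## I. Introduction

A Master holds a private matrix and asks $n$ untrusted workers to help multiply it by a vector. Any $k$ complete answers must determine the product, and any $z$ workers together must learn nothing about the matrix. A Staircase code [3] also lets the Master decode from partial answers, provided that more than $k$ workers supply them. The Master therefore waits only for the earliest of several decoding opportunities.

The main theorem of Bitar, Parag and El Rouayheb [1, Theorem 1] bounds the mean of this waiting time. The upper bound comes from committing to one opportunity in advance. The lower bound is harder, because all the opportunities must fail together, and they depend on different order statistics of the same sample. In [1] this dependence is handled by passing to the gaps between consecutive order statistics. We avoid it by assigning thresholds to named workers, as the following example shows.

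**Example 1.** Let $(n,k,z)=(3,2,1)$, and let the service times $X_1,X_2,X_3$ be independent exponentials of mean $1$. The Master needs two full answers or three half answers. It is thus still waiting at time $t$ exactly when at least two service times exceed $t$ and at least one exceeds $2t$. Each row below is an event on which this happens, and $q=e^{-t}$.

| Workers finished at time $t$ | $X_1$ | $X_2$ | $X_3$ | Probability |
|---|---|---|---|---|
| $\varnothing$ | $>t$ | $>t$ | $>2t$ | $q^4$ |
| $\{1\}$ | $\le t$ | $>t$ | $>2t$ | $(1-q)q^3$ |
| $\{2\}$ | $>t$ | $\le t$ | $>2t$ | $(1-q)q^3$ |
| $\{3\}$ | $>t$ | $>2t$ | $\le t$ | $(1-q)q^3$ |

The first column shows that the events are disjoint. The mean waiting time is therefore at least $\int_0^\infty(3e^{-3t}-2e^{-4t})\,dt=1/2$, which is the lower bound of [1] for this system.

### A. Contributions

Both results concern the i.i.d. shifted exponential model of Section II.

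1. *A simpler proof of the bounds.* We prove [1, Theorem 1] with the same expressions and for all parameters (Theorem 1). The proof uses only independence of the workers, the binomial theorem and the beta integral. It also gives a tail bound for any i.i.d. nonnegative service times (Remark 1).

2. *The exact mean.* We express the distribution and the mean of the waiting time as finite sums for every $n-k$ (Theorem 2). The cases $n-k=1,2$ recover [1, Theorem 2]. This part is not used in the proof of Theorem 1.

### B. Related work

Staircase codes are due to Bitar and El Rouayheb [3]. Their latency was first analysed in [2], for $z=1$ and no shift, and then in general in [1]. The same waiting time serves as a benchmark in later work on private coded computing [4].

The proofs in [1], [2] are the only earlier proofs of the bounds that we have examined. We have not checked the text of the journal version of [1], or of the thesis [5]. Both proofs bound the tail by an event that constrains the $k$th order statistic and the last $n-d$ spacings. They then invoke Rényi's representation [6] for the independence and the laws of these variables, compute the law of the $k$th order statistic separately, and combine the pieces.

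We keep from [1], [2] the first step of the upper bound, the idea of raising the early thresholds to a common level indexed by $d$, and the final integration. Our change is to replace the spacing event by a disjoint union of boxes, whose probability can be read off directly. The formula for the mean of an exponential order statistic is classical [7], and we include its short derivation.

Theorem 2 applies a known method. Splitting according to the last order statistic that lies below its threshold gives Finner and Roters' formula for the number of rejections of a step-up test [8], and also Bolshev's recursion. See Roquain and Villers [9, Sections 2.3 and 3.1] for both. We specialize that argument to exponential times and integrate the result.

### C. Organization

Section II fixes the model and Section III states the results. Section IV contains the whole proof of Theorem 1. Section V proves Theorem 2, and Section VI concludes.

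## II. System Model

Fix integers $0\le z<k\le n$, a rate $\lambda>0$ and a shift $c\ge0$. Let $X_1,\dots,X_n$ be independent exponential random variables of rate $\lambda$, with order statistics $X_{(1)}\le\dots\le X_{(n)}$.

Worker $w$ completes its task in time $(c+X_w)/(k-z)$, working at constant speed. The Master decodes as soon as, for some $r\in\{k,\dots,n\}$, there are $r$ workers that have each completed a fraction $(k-z)/(r-z)$ of their tasks. Its waiting time is

$$
T_{\rm SC}=\min_{k\le r\le n}\frac{c+X_{(r)}}{r-z}. \tag{1}
$$

This is the model of [1, Section II], whose residual times are $T'_w=X_w/(k-z)$. Nothing about the code is needed beyond (1). We write $H_m=\sum_{i=1}^m 1/i$, with $H_0=0$.

## III. Our Results

**Theorem 1** (Bounds on the mean waiting time [1]). *In the model of Section II,*

$$
\mathbb E[T_{\rm SC}]\le\min_{k\le d\le n}\left(\frac{H_n-H_{n-d}}{\lambda(d-z)}+\frac{c}{d-z}\right) \tag{2}
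$$

*and*

$$
\mathbb E[T_{\rm SC}]\ge\frac{c}{n-z}+\max_{k\le d\le n}\sum_{i=0}^{k-1}\binom ni\sum_{j=0}^{i}\binom ij\frac{2(-1)^j}{\lambda\big(2(n-i+j)(d-z)+(n-d)(n-d+1)\big)}. \tag{3}
$$

For the second result, define polynomials $P_m(q)=\sum_{\ell\ge 0} p_{m,\ell}\,q^\ell$ by $P_0=1$ and

$$
P_m(q)=1-\sum_{d=1}^m\binom md(1-q^d)^d\,q^{d(m-d)}P_{m-d}(q),\qquad m\ge1. \tag{4}
$$

In particular, $P_1=q$ and $P_2=2q^3-q^4$.

**Theorem 2** (Exact distribution and mean). *In the model of Section II, let $t>0$ and put $u_d=\max\{(d-z)t-c,\,0\}$. Then*

$$
\Pr\{T_{\rm SC}\le t\}=\sum_{d=k}^n\binom nd(1-e^{-\lambda u_d})^d\,e^{-\lambda(n-d)u_d}\,P_{n-d}(e^{-\lambda t}). \tag{5}
$$

*Moreover,*

$$
\mathbb E[T_{\rm SC}]=\frac{\lambda c+H_n}{\lambda(n-z)}-\frac1\lambda\sum_{m=1}^{n-k}\sum_{i=m}^n(-1)^{i-m}\binom ni\binom im\sum_{\ell\ge0}\frac{p_{m,\ell}\,e^{-\lambda\ell c/(n-m-z)}}{(n-m-z)i+\ell}. \tag{6}
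$$

For $n-k=1$ and $n-k=2$, substituting $P_1$, $P_2$ and $H_n=\sum_{i=1}^n(-1)^{i-1}\binom ni/i$ into (6) gives the two formulas of [1, Theorem 2]. In Example 1, the three expressions (3), (6) and (2) equal $1/2$, $2/3$ and $5/6$.

## IV. Bounds on the Master's Mean Waiting Time

We prove Theorem 1. It suffices to prove (2) and (3) for each fixed $d\in\{k,\dots,n\}$.

### A. Proof of the upper bound

By (1), $T_{\rm SC}\le(c+X_{(d)})/(d-z)$. We have $X_{(d)}>t$ exactly when fewer than $d$ of the $X_w$ are at most $t$. Integrating over $t$ and substituting $u=e^{-\lambda t}$ gives

$$
\mathbb E[X_{(d)}]=\frac1\lambda\sum_{i=0}^{d-1}\binom ni\int_0^1(1-u)^iu^{n-i-1}\,du=\frac1\lambda\sum_{i=0}^{d-1}\frac1{n-i}=\frac{H_n-H_{n-d}}{\lambda}, \tag{7}
$$

since the beta integral equals $i!\,(n-i-1)!/n!$. This proves (2). ∎

### B. Proof of the lower bound

Fix $t>0$, and put $a=d-z$ and $s=1+2+\dots+(n-d)$. For each set $S$ of $i<k$ workers, list all the workers as $w_1,\dots,w_n$, with $S$ first and in increasing order of label within $S$ and within its complement. Define the box $B_S$ by

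$$
X_{w_r}\le at\quad(r\le i),\qquad\qquad X_{w_r}>(\max\{r,d\}-z)\,t\quad(r>i).
$$

*The boxes are disjoint,* because on $B_S$ we have $S=\{w:X_w\le at\}$.

*The Master is waiting on each box.* Let $k\le r\le n$. Since $r>i$, on $B_S$ the $n-r+1$ values $X_{w_r},\dots,X_{w_n}$ all exceed $(r-z)t$. Hence $X_{(r)}>(r-z)t$ for every such $r$, and (1) gives $T_{\rm SC}>t+c/(n-z)$.

The thresholds for $r>i$ add up to $((n-i)a+s)t$. Multiplying the probabilities of the independent coordinates and summing over $S$, we get

$$
\Pr\Big\{T_{\rm SC}-\frac{c}{n-z}>t\Big\}\ \ge\ \sum_{i=0}^{k-1}\binom ni(1-e^{-\lambda at})^i\,e^{-\lambda((n-i)a+s)t}. \tag{8}
$$

Now integrate over $t>0$. The left side gives $\mathbb E[T_{\rm SC}]-c/(n-z)$, because $T_{\rm SC}\ge c/(n-z)$. For the right side, the binomial theorem gives, for $a,b>0$,

$$
\int_0^\infty(1-e^{-\lambda at})^ie^{-\lambda bt}\,dt=\frac1\lambda\sum_{j=0}^i\binom ij\frac{(-1)^j}{b+ja}. \tag{9}
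$$

Taking $b=(n-i)a+s$, with $2s=(n-d)(n-d+1)$, yields (3). ∎

**Remark 1.** The exponential law was used only to evaluate the probability of a box. Suppose instead that the $X_w$ in (1) are i.i.d. and nonnegative with any distribution function $F$, and let $\bar F=1-F$. For $k\le d\le n$ and $t>0$, the same boxes give

$$
\Pr\Big\{T_{\rm SC}>t+\frac c{n-z}\Big\}\ge\sum_{i=0}^{k-1}\binom niF\big((d-z)t\big)^i\,\bar F\big((d-z)t\big)^{d-i}\prod_{r=d+1}^n\bar F\big((r-z)t\big).
$$

The spacings of such a sample need not be independent.

## V. Distribution of the Master's Waiting Time

We prove Theorem 2, following the last-crossing decomposition of [8], [9].

### A. Proof of the distribution formula

Fix $t>0$. Let $Q_m$ be the probability that, among $m$ independent exponentials of rate $\lambda$, the $j$th smallest exceeds $jt$ for every $j=1,\dots,m$. Set $Q_0=1$.

By (1), $T_{\rm SC}\le t$ if and only if $X_{(r)}\le(r-z)t-c$ for some $r\in\{k,\dots,n\}$. Let $E_d$ be the event that $d$ is the largest such $r$. The events $E_k,\dots,E_n$ partition $\{T_{\rm SC}\le t\}$.

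If $u_d=0$, then $E_d$ has probability zero. If $u_d>0$, then $E_d$ occurs exactly when both of the following hold:

- exactly $d$ of the $X_w$ are at most $u_d$;
- the $j$th smallest of the others exceeds $u_d+jt$, for $j=1,\dots,n-d$.

Given which $d$ workers have $X_w\le u_d$, the excesses of the others over $u_d$ are independent exponentials of rate $\lambda$, by memorylessness. So in both cases

$$
\Pr(E_d)=\binom nd(1-e^{-\lambda u_d})^d\,e^{-\lambda(n-d)u_d}\,Q_{n-d}. \tag{10}
$$

To identify $Q_m$, apply (10) with $(n,k,z,c)=(m,1,0,0)$. There $u_d=dt$ and $\sum_d\Pr(E_d)=1-Q_m$, which is the recursion (4) at $q=e^{-\lambda t}$. Hence $Q_m=P_m(e^{-\lambda t})$ by induction, and summing (10) over $d$ proves (5). ∎

### B. Proof of the formula for the mean

We integrate $\Pr\{T_{\rm SC}>t\}=1-\Pr(E_n)-\sum_{d=k}^{n-1}\Pr(E_d)$ over $t>0$. Since $E_n=\{(c+X_{(n)})/(n-z)\le t\}$, equation (7) shows that $1-\Pr(E_n)$ integrates to the first term of (6).

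Let $d=n-m<n$ and $a=d-z$. Then $\Pr(E_d)$ vanishes for $t\le c/a$. For $t=x+c/a$ with $x>0$, it equals

$$
\binom nm\sum_{\ell\ge0} p_{m,\ell}\,e^{-\lambda\ell c/a}\,(1-e^{-\lambda ax})^d\,e^{-\lambda(ma+\ell)x}.
$$

By (9), its integral is

$$
\frac1\lambda\binom nm\sum_{\ell\ge0} p_{m,\ell}\,e^{-\lambda\ell c/a}\sum_{j=0}^{n-m}\binom{n-m}j\frac{(-1)^j}{(m+j)a+\ell}.
$$

Put $i=m+j$, use $\binom nm\binom{n-m}{i-m}=\binom ni\binom im$, and sum over $m=1,\dots,n-k$. This gives (6). ∎

## VI. Conclusion and Open Problems

The lower bound of [1] is the time integral of the probability of a family of disjoint boxes, one for each set of fewer than $k$ workers. This description proves the bound without any theory of order statistics and extends the tail estimate to all i.i.d. nonnegative service times.

All our results rely on (1), and so on each worker keeping one speed throughout its task. We do not know an equally short argument when the sub-tasks of a worker have independent random durations.
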